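\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{xcolor}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\own}{\textcolor{red}{\textbf{1}}}

\title{Short Hardness Proofs for Contiguous Allocation on a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider indivisible items on a path and agents with binary additive valuations, each of whom must receive an interval.
An instance is \emph{$(a,b)$-sparse} if no agent wants more than $a$ items and no item is wanted by more than $b$ agents.
Kawase, Roy, and Sanpui proved that, for $(4,3)$-sparse instances, it is NP-complete to decide whether all items can go to agents who want them.
We give a shorter proof by a direct reduction from bounded three-dimensional matching, with no dividers.
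It applies already to $(3,3)$-sparse instances, and we show that this decision problem is solvable in polynomial time if $a\le 2$ or $b\le 2$.
We also give short proofs of their other two hardness theorems for binary valuations.
Deciding whether every agent can get value at least $2$ is NP-complete, even for $(6,1)$-sparse instances.
Deciding whether an EF1 allocation exists is NP-complete when the order of the agents is fixed.
\end{abstract}

\section{Introduction}
Suppose that several research groups share a telescope for one night.
Each group can use only certain time slots, and each may book only one unbroken session.
Can the night be divided so that every slot goes to a group that can use it?

Kawase, Roy, and Sanpui~\cite{KRS} showed that this question is NP-complete even if each group can use at most four slots and each slot suits at most three groups.
This is the leading result of their paper, and we call it their main theorem.
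Our aim is to prove it more simply.
We do the same for their hardness theorems on egalitarian social welfare and on envy-freeness up to one item (EF1).

\subsection{Our results}
Section~\ref{sec:umax} contains our proof of the main theorem and depends only on Section~\ref{sec:prelim}.
The proof in~\cite{KRS} starts from 3SAT with exactly two occurrences of every literal.
It builds a five-item gadget for each variable, links the gadgets to clause items through occurrence agents, and uses divider items and divider agents to keep the choices apart.
We start from three-dimensional matching and write down two items for each triple and one item for each element of the first ground set.
Nothing else is placed on the path.
Correctness follows from one observation about which agents want adjacent items.
The instances are $(3,3)$-sparse, and neither bound can be lowered for this decision problem unless $\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{prop:easy}).

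In Section~\ref{sec:fixed}, we reduce vertex cover to the fixed-order EF1 problem: the cuts of the allocation form the cover.
In Section~\ref{sec:emax}, we treat egalitarian social welfare with a single kind of block.
Table~\ref{tab:summary} compares the statements.

\begin{table}[htb]
\centering
\caption{The three NP-completeness results. All valuations are binary additive.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
question & order of agents & \cite{KRS} & this paper\\\midrule
utilitarian welfare equals the number of items & flexible & $(4,3)$-sparse & $(3,3)$-sparse (Theorem~\ref{thm:umax})\\
egalitarian welfare is at least $2$ & flexible & $(6,3)$-sparse & $(6,1)$-sparse (Theorem~\ref{thm:emax})\\
an EF1 allocation exists & fixed & no bound & no bound (Theorem~\ref{thm:ef1})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
Aumann, Dombb, and Hassidim~\cite{ADH} proved that both welfare objectives are NP-hard on a path for additive valuations.
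They reduced three-dimensional matching to the egalitarian problem and reached the utilitarian problem through an intermediate segment-packing problem.
Misra et al.~\cite{MSVV} proved the $(4,4)$-sparse version of the main theorem from a structured satisfiability problem, using separator items and agents.
Goldberg, Hollender, and Suksompong~\cite{GHS} proved hardness of envy-free division with a fixed order of agents.
For a flexible order, computing an EF1 allocation was recently shown to be PPAD-complete~\cite{KRS26}.

The closest precursor of our main reduction is due to Igarashi and Peters~\cite{IP}, who studied Pareto optimality on disjoint paths.
They represent a three-element set by a short path, which goes either whole to a dummy agent or item by item to element agents.
Their dummy agents want all items, so their instances are not sparse.
A pair of adjacent items that is taken either together or separately also appears in~\cite{MSVV,KRS}.
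Our contribution is to combine these devices in a layout that is sparse and needs no separators.

Our EF1 reduction keeps two ideas from~\cite{KRS}: a long block fixes the position of an agent, and an agent with value zero forces a cut.
Our egalitarian reduction uses Tovey's splitting of variables~\cite{Tovey} and dividers as in~\cite{ADH,KRS}.
It represents conflicting choices by overlapping intervals, as is usual in interval scheduling (see, e.g., \cite{Spieksma}).

\section{Preliminaries}\label{sec:prelim}
We use the model of~\cite{KRS}, called \emph{contiguous allocation of items on a path (CAP)}.
An instance has a set $N$ of agents and a set $M$ of items ordered from left to right.
In \emph{binary} CAP, each agent $i$ \emph{wants} some of the items, and $v_i(S)$ is the number of items in $S\subseteq M$ that she wants.
The instance is \emph{$(a,b)$-sparse} if no agent wants more than $a$ items and no item is wanted by more than $b$ agents.
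In all our constructions, every item is wanted by someone.

An \emph{allocation} $(A_i)_{i\in N}$ is a partition of $M$ into intervals, some of which may be empty.
In the \emph{fixed-order setting}, the bundles must appear from left to right in a given order of the agents.
The \emph{flexible-order setting} has no such requirement.
The \emph{U-max} problem is to maximize the utilitarian social welfare $\sum_i v_i(A_i)$, and the \emph{E-max} problem is to maximize the egalitarian social welfare $\min_i v_i(A_i)$.
An allocation is \emph{non-wasteful} if each item is held by an agent who wants it, or equivalently, if its utilitarian social welfare is $|M|$.
For binary valuations, an allocation is \emph{EF1} if and only if $v_i(A_j)\le v_i(A_i)+1$ for all $i,j\in N$.

All our decision problems are in NP, with the allocation as a certificate, and all our constructions clearly take polynomial time.
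We use the NP-completeness of 3SAT, of vertex cover, and of the following problem~\cite[problem SP1 and its comment]{GJ}.
\begin{quote}
\emph{Bounded three-dimensional matching.}
We are given disjoint sets $X,Y,Z$ of size $q$ and a set $T\subseteq X\times Y\times Z$ such that each element lies in at most three triples.
Does $T$ contain a \emph{perfect matching}, that is, $q$ pairwise disjoint triples?
\end{quote}

\section{Fixed Order Setting}\label{sec:fixed}
When the order is fixed, the number of agents who follow a given agent bounds the number of cuts to the right of her bundle.
We use this number as the budget for a vertex cover.

\begin{theorem}\label{thm:ef1}
In the fixed-order setting of binary CAP, deciding whether an EF1 allocation exists is NP-complete.
\end{theorem}
\begin{proof}
Let $G=(V,E)$ be a graph without isolated vertices, and let $0\le k\le |V|$.
We ask whether $G$ has a vertex cover of size at most $k$.

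The order of agents begins with two \emph{edge agents} $(e,u)$ and $(e,w)$ for each edge $e=\{u,w\}$, listed edge by edge.
They are followed by an \emph{anchor} and then by $k$ \emph{dummies}.
The path begins with one item $g_e$ for each edge, in the same order of edges.
It continues with a block $D$ of $|N|$ items and ends with two adjacent \emph{vertex items} $u',u''$ for each $u\in V$.
Agent $(e,u)$ wants $g_e,u',u''$, the anchor wants the items of $D$, and the dummies want nothing.

Suppose that $G$ has a vertex cover $S$ of size at most $k$, and enlarge it to size exactly $k$.
Write each edge as $e=\{u,w\}$ with $u\in S$, and give $\{g_e\}$ to $(e,w)$ and nothing to $(e,u)$.
Cut the rest of the path between $u'$ and $u''$ for each $u\in S$, and give the $k+1$ pieces to the anchor and the dummies in order.
These $k+1$ agents get everything they want.
Agent $(e,w)$ has value $1$ and values every other bundle at most $2$.
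The three items wanted by $(e,u)$ lie in three different bundles.
Hence, the allocation is EF1.

Conversely, consider an EF1 allocation.
The anchor holds an item of $D$, since otherwise she has value $0$ while one of the other $|N|-1$ agents holds at least two items of $D$.
By the order of agents, the vertex items therefore belong to the anchor and the $k$ dummies.
Thus, the set $S$ of vertices $u$ for which $u'$ and $u''$ lie in different bundles has size at most $k$.
For each edge $e$, at least one of its agents $(e,u)$ does not hold $g_e$.
She has value $0$, so no bundle contains both $u'$ and $u''$.
Hence, $u\in S$, and $S$ is a vertex cover.
\end{proof}

\section{Flexible Order Setting}
From now on, the bundles may appear in any order.

\subsection{NP-hardness of U-max}\label{sec:umax}
Let $(X,Y,Z,T)$ be an instance of bounded three-dimensional matching with $X=\{x_1,\dots,x_q\}$.
We may assume that $q\ge2$ and that every element lies in some triple, since the instance is trivial otherwise.
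List the triples as $t_1,\dots,t_p$, beginning with one that contains $x_1$.

The set of agents is $T\cup Y\cup Z$, and the path is
\[
x_1,\ \dots,\ x_q,\quad t_1',\ t_1'',\quad t_2',\ t_2'',\quad\dots,\quad t_p',\ t_p''.
\]
For each triple $t=(x,y,z)$,
\[
t \text{ wants } x,\,t',\,t'';\qquad y \text{ wants } t';\qquad z \text{ wants } t''.
\]
No one wants anything else.
As each element lies in at most three triples, the instance is $(3,3)$-sparse.
Table~\ref{tab:umax} gives an example.

\begin{table}[htb]
\centering
\caption{The instance for $t_1=(x_1,y_1,z_1)$, $t_2=(x_1,y_1,z_2)$, and $t_3=(x_2,y_2,z_1)$. The bold red entries show the allocation for the perfect matching $\{t_2,t_3\}$.}\label{tab:umax}
\begin{tabular}{c||cc|cc|cc|cc}
\toprule
 & $x_1$ & $x_2$ & $t_1'$ & $t_1''$ & $t_2'$ & $t_2''$ & $t_3'$ & $t_3''$\\\midrule
$t_1$ & 1 & 0 & \own & \own & 0 & 0 & 0 & 0\\
$t_2$ & \own & 0 & 0 & 0 & 1 & 1 & 0 & 0\\
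$t_3$ & 0 & \own & 0 & 0 & 0 & 0 & 1 & 1\\\midrule
$y_1$ & 0 & 0 & 1 & 0 & \own & 0 & 0 & 0\\
$y_2$ & 0 & 0 & 0 & 0 & 0 & 0 & \own & 0\\
$z_1$ & 0 & 0 & 0 & 1 & 0 & 0 & 0 & \own\\
$z_2$ & 0 & 0 & 0 & 0 & 0 & \own & 0 & 0\\
\bottomrule
\end{tabular}
\end{table}

Single and double primes alternate along the path, so no agent in $Y\cup Z$ wants two adjacent items.
The only adjacent items wanted by a triple $t$ are $t'$ and $t''$, because $t_1$ does not want $x_q$.
Consequently,
\begin{equation}\label{eq:key}
\text{in a non-wasteful allocation, every bundle with more than one item is of the form } A_t=\{t',t''\}. \tag{$*$}
\end{equation}

Suppose that $S\subseteq T$ is a perfect matching.
For each $t=(x,y,z)\in S$, give $x$ to $t$, give $t'$ to $y$, and give $t''$ to $z$.
For each $t\notin S$, give $\{t',t''\}$ to $t$.
Every item goes to exactly one agent, who wants it, and every bundle is a single item or an adjacent pair.
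This is a non-wasteful allocation.

Conversely, consider a non-wasteful allocation, and let $S$ be the set of agents who hold an item of $X$.
These agents are triples, and by~\eqref{eq:key} each of them holds her own element of $X$ and nothing else.
Thus, $S$ consists of $q$ triples with distinct first coordinates.
For each $t=(x,y,z)\in S$, the items $t'$ and $t''$ are not held by $t$, so they are held by $y$ and $z$, respectively.
By~\eqref{eq:key}, an agent in $Y\cup Z$ holds at most one item, and so she lies in at most one triple of $S$.
Hence, $S$ is a perfect matching.

We have proved the main theorem.

\begin{theorem}\label{thm:umax}
In the flexible-order setting of binary $(3,3)$-sparse CAP, deciding whether some allocation has utilitarian social welfare $|M|$ is NP-complete, and so the U-max problem is NP-hard.
In particular, both statements hold for binary $(4,3)$-sparse CAP.
\end{theorem}

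By~\eqref{eq:key}, we also recover the corollary drawn in~\cite{KRS}.

\begin{corollary}
The decision problem of Theorem~\ref{thm:umax} remains NP-complete if every bundle must have at most two items.
\end{corollary}

The bounds $(3,3)$ are the best possible for this decision problem, unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{prop:easy}
In the flexible-order setting of binary $(a,b)$-sparse CAP with $a\le2$ or $b\le2$, the existence of a non-wasteful allocation can be decided in polynomial time.
\end{proposition}
\begin{proof}
A \emph{run} of an agent is a maximal nonempty interval of items that she wants.
A non-wasteful allocation exists if and only if $M$ can be covered by selecting at most one run per agent.
Indeed, each nonempty bundle of such an allocation lies in a run of its holder.
Conversely, given a cover, repeatedly take the leftmost unallocated item and a selected run containing it, and give the agent of that run the interval from this item to the right end of the run.
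No run is used twice.

If $b\le2$, introduce a Boolean variable for each run of each agent.
Covering an item is a clause with at most two literals, and so is forbidding two given runs of the same agent.
Thus, the problem reduces to 2SAT.

If $a\le2$, an agent with a run of length two has no other run, so we may select all such runs.
It remains to match the uncovered items to distinct remaining agents who want them, which is a bipartite matching problem.
\end{proof}

\subsection{NP-hardness of E-max}\label{sec:emax}
We reduce from 3SAT, after splitting the variables as in~\cite{Tovey}.
Write every clause twice, so that each variable $w$ has $k\ge2$ occurrences.
Replace $w$ in these occurrences by new variables $w_1,\dots,w_k$, and add the clauses
$\overline{w}_1\vee w_2,\ \dots,\ \overline{w}_{k-1}\vee w_k,\ \overline{w}_k\vee w_1$.
They force the new variables to be equal, so satisfiability is unchanged.
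Each variable now occurs exactly three times, in three different clauses and with both signs.
After negating some variables throughout, each variable $w$ is positive in two clauses $P_w,Q_w$ and negative in one clause $R_w$.
Call the resulting formula $\varphi$.

The agents are the clauses of $\varphi$ and one divider $d_w$ for each variable $w$.
The path consists of one block of eight items for each variable $w$.
Each item is wanted by exactly one agent, as follows:
\[
\begin{array}{c|cccccccc}
\text{position} & 1&2&3&4&5&6&7&8\\\hline
\text{agent} & P_w&R_w&P_w&Q_w&R_w&Q_w&d_w&d_w
\end{array}
\]
The instance is $(6,1)$-sparse.
To get value $2$ within this block, $P_w$ needs positions $1$--$3$, $Q_w$ needs $4$--$6$, and $R_w$ needs $2$--$5$.
The first two intervals are disjoint, and the third meets both.

Suppose that $\varphi$ has a satisfying assignment.
Let each clause choose one of its true literals and take its interval in the block of that variable.
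Give each divider her two items.
These intervals are disjoint, and extending them to cover the path yields an allocation in which every agent has value at least $2$.

Conversely, suppose that every agent has value at least $2$.
Each divider holds both of her items, so the bundle of each clause lies in a single block and contains its interval there.
Set $w$ to false if and only if the bundle of $R_w$ lies in the block of $w$.
If the bundle of $P_w$ or $Q_w$ lies in this block, then that of $R_w$ does not, and $w$ is true.
Hence, each clause is satisfied by the variable whose block contains its bundle.

This proves the following theorem.

\begin{theorem}\label{thm:emax}
In the flexible-order setting of binary $(6,1)$-sparse CAP, deciding whether the maximum egalitarian social welfare is at least $2$ or at most $1$ is NP-complete, and so the E-max problem is NP-hard.
In particular, both statements hold for binary $(6,3)$-sparse CAP.
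\end{theorem}

\begin{remark}
A reader who prefers to assume only the hardness of 3SAT can also obtain Theorem~\ref{thm:umax} from $\varphi$, by a pruned form of the reduction in~\cite{KRS}.
The agents are the occurrences of literals and one extra agent $s$.
Each item is a set of agents and is wanted by its members.
For each variable, with positive occurrences $w^1,w^2$ and negative occurrence $\overline{w}$, place the pairs $\{w^1,\overline{w}\}$ and $\{\overline{w},w^2\}$ side by side.
After all pairs, place $\{s\}$ and then the clauses, viewed as sets of occurrences.
This instance is $(3,3)$-sparse.
A satisfying assignment yields a non-wasteful allocation: give each pair to its false member, $\{s\}$ to $s$, and each clause to a true member.
Conversely, in a non-wasteful allocation, $s$ holds $\{s\}$, so no holder of a clause holds a pair.
Since each pair is held by one of its members, no two holders of clauses are opposite literals.
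Making all of them true satisfies $\varphi$.
\end{remark}

\section{Concluding remarks}
We gave short proofs of the three hardness theorems of~\cite{KRS}, with smaller sparsity bounds for the two on social welfare.
For binary valuations and a flexible order, Theorem~\ref{thm:umax} and Proposition~\ref{prop:easy} determine the complexity of deciding whether a non-wasteful allocation exists, for every fixed pair $(a,b)$.
Proposition~\ref{prop:easy} does not address maximizing the welfare when some waste is unavoidable.
A natural next step is a similar classification for the U-max and E-max optimization problems.

\end{document}
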